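# On Secure Communication over the Interference Channel Without Knowing the Channel Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-user complex Gaussian interference channel with confidential messages. The transmitters know the channel magnitudes exactly but not the phases, which are uniformly distributed and either fixed or independent over time. We ask how much of the gain from cooperative jamming survives. For the symmetric channel with interference-to-signal ratio $\alpha$ (in channel strengths), not knowing the phases strictly reduces the secure sum generalized degrees-of-freedom (GDoF) *if and only if* $2/3<\alpha<2$. For $4/3\le\alpha\le2$, the secure sum GDoF without phases is exactly $2-\alpha$. We also find the secure GDoF region in an asymmetric strong-interference regime and for every one-sided channel. When the phases are independent over time, Gaussian wiretap coding without jamming achieves the secure sum GDoF for all $\alpha\le8/11$, beyond the threshold $2/3$ that holds with known phases. In the remaining interval we give bounds.

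## I. Introduction

Information-theoretic secrecy began with Shannon's cipher system [2] and Wyner's wiretap channel [3]. In the interference channel with confidential messages [4], each receiver is an eavesdropper for the other user's message. A transmitter can then protect the other user by cooperative jamming [4]–[7].

Chen [1] identified a regime in which jamming is unnecessary. There, Gaussian wiretap codebooks with interference treated as noise (the GWC-TIN scheme) achieve the secure sum capacity to within a constant gap. In the symmetric case the regime is $\alpha\le2/3$. For larger $\alpha$, jamming does better, both in the deterministic model [8] and for almost all real Gaussian channels [9]. Those schemes align a jamming signal with the signal it protects, so they use the channel coefficients. The model of [1], however, guarantees the transmitters only the channel *strengths*, and GWC-TIN does not use the phases. This suggests a question: *can a transmitter that knows every magnitude, and no phase, collect the gain from jamming?*

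The closest converses concern finite-precision channel knowledge and use the aligned images method of Davoodi and Jafar [10]. They include the secure GDoF region of the Z channel, due to Chan and Jafar [11], and the results of [12], [13]. They assume that the unknown coefficients have bounded densities, jointly over time. A coefficient of known magnitude lies on a circle and has no density, and a fixed phase supplies no new randomness over time. Those converses therefore do not apply here.

In this work we obtain three kinds of results.

- In the symmetric channel, phase knowledge is needed to reach the optimal secure sum GDoF exactly when $2/3<\alpha<2$.
- Without phases, we find the secure GDoF region in a strong-interference regime and for all one-sided channels. The one-sided region coincides with that of [11], although here the magnitudes are known and the phases may be fixed.
- If the unknown phases are independent over time, GWC-TIN is sum-GDoF optimal in a strictly larger regime than that of [1].

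The converses rest on two inequalities. The first compares the outputs under two nearby phases. It shows that a signal hidden at a high power level must occupy the levels beneath it. Comparing channel states is familiar from compound channels [14], and here the distance between the states is matched to a pair of power levels. The second inequality counts colliding inputs, as in [10]. It replaces bounded density with independence of the inputs and the Fourier decay of the circle, which Falconer [15] and Mattila [16] used for distance sets.

Section II gives the model and Section III the main results. Sections IV and V and the appendices contain the proofs, and Section VI concludes. Logarithms are in base 2, $j=\sqrt{-1}$, and $(a)^+=\max\{a,0\}$. Constants in $O(\cdot)$ do not depend on the power, the blocklength or the code.

## II. System model and preliminaries

### A. Gaussian interference channel with unknown phases

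The outputs are
$$y_k(t)=\sum_{\ell=1}^2\sqrt{P^{\alpha_{k\ell}}}\,e^{j\theta_{k\ell}(t)}x_\ell(t)+z_k(t),\qquad k=1,2,\quad t=1,\dots,n,$$
where $\alpha_{k\ell}\ge0$, the noises are i.i.d. $\mathcal{CN}(0,1)$, and $\mathbb E\|x_\ell\|^2\le n$. Transmitter $k$ encodes a uniform message $w_k$ using private randomness. The messages and the two sources of randomness are independent. With $X_{k\ell}=\sqrt{P^{\alpha_{k\ell}}}x_\ell$ and $D_{k\ell}=\operatorname{diag}(e^{j\theta_{k\ell}(t)})$, we have
$$y_k=D_{k1}X_{k1}+D_{k2}X_{k2}+z_k.$$

The receivers know the collection $\Theta$ of all phases. We consider two phase models.

- **Fixed phases:** the four phases are independent, uniform, and constant in time.
- **Fading phases:** all $\theta_{k\ell}(t)$ are independent and uniform.

A code is *blind* if its encoders do not depend on $\Theta$. An *aware* code may depend on $\Theta$, and meets the power constraint for each value of $\Theta$.

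A pair $(d_1,d_2)$ is achievable if the following holds for every $\eta>0$ and all large $P$. There is a sequence of codes with rates $(d_k-\eta)^+\log P$ such that, outside a set of phases of probability at most $\eta$, the error probabilities and the leakages $\frac1nI(w_k;y_\ell\mid\Theta=\theta)$, $\ell\ne k$, are at most some $\epsilon_n\to0$. In particular, our converses cover codes required to work for every phase.

Let $\mathcal D$ be the region achievable by blind codes. Let $d_{\rm blind}$ and $d_{\rm aware}$ be the largest values of $d_1+d_2$ for the two kinds of code. Define
$$\begin{aligned}
\gamma_1&=\alpha_{11}-\alpha_{21},& m_1&=\min\{\alpha_{11},\alpha_{12}\},&\tau_1&=(\gamma_1+m_2)^+,\\
\gamma_2&=\alpha_{22}-\alpha_{12},& m_2&=\min\{\alpha_{21},\alpha_{22}\},&\tau_2&=(\gamma_2+m_1)^+.
\end{aligned}$$
The *symmetric* channel has $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=\alpha$.

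In this notation, the two conditions of [1, Theorem 3] read
$$\gamma_1+\gamma_2\ge\max\{m_1,m_2\}.\tag{1}$$
Under (1), $d_{\rm blind}=d_{\rm aware}=\gamma_1^++\gamma_2^+$ (see also Remark 3).

### B. Schemes that do not use the phases

We use the coding theorem of [4, Theorem 2] and [7, Theorem 2]. Let $(v_1,x_1)$ and $(v_2,x_2)$ be independent pairs that meet the power constraint. Random wiretap codebooks for $v_k$, with message rate $R_k$ and confusion rate $R_k'$, have vanishing expected error and leakage rate if
$$R_k+R_k'<I(v_k;y_k),\qquad R_k'>I(v_k;y_\ell\mid v_\ell)\tag{2}$$
for each user $k$ that has a message.

For fading phases, the phases are counted as part of the outputs. For fixed phases, the estimates below are uniform in $\Theta$. One ensemble then works for every $\Theta$, and averaging gives a single blind code. We say that a signal has *level* $h$ if its power is of order $P^h$.

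*1) GWC-TIN.* Each codeword reaches the unintended receiver at level 0. This achieves $(\gamma_1^+,\gamma_2^+)$ [1].

*2) Decodable jamming.* Suppose that $\beta=\min\{\tau_1,-\gamma_1-\gamma_2\}>0$. We achieve $(\beta,0)$ with a jamming signal that the intended receiver can remove, as in [17].

In each channel use, let $X_{21}=v_1+\tilde z$, where $v_1\sim\mathcal{CN}(0,P^{m_2}/2)$ and $\tilde z\sim\mathcal{CN}(0,P^{m_2-\beta}/2)$ are independent. Let $X_{22}$ be uniform on a centered square grid with $\lfloor P^{\beta/2}\rfloor^2$ points and spacing $P^{(m_2-\beta)/2}$.

At receiver 2, $\tilde z$ fills the gaps of the grid. Given $v_1$, the density of $y_2$ is therefore $O(P^{-m_2})$. Since $y_2$ has level $m_2$, we get $I(v_1;y_2)=O(1)$.

At receiver 1, the grid spacing has level $m_2-\beta-\gamma_2\ge\tau_1$, and all other terms have level at most $\tau_1$. Hence $H(x_2|y_1)=O(1)$, and
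$$I(v_1;y_1)\ge I(v_1;y_1|x_2)-O(1)=\beta\log P-O(1).$$

### C. Signal levels

For $u\in\mathbb C^n$, let $[u]_h$ be the nearest point of $P^{h/2}\mathbb Z[j]^n$, and write $[u]=[u]_0$. We say that $T$ *determines $u$ to level $h$* if some function of $(T,\Theta)$ estimates $u$ with mean squared error $O(nP^h)$. The maximum-entropy bound for integer vectors then gives
$$H([u]_{h'}\mid T,\Theta)\le n(h-h')^+\log P+O(n).\tag{3}$$
For example, $[y_k]$ determines both $X_{k1}$ and $X_{k2}$ to level $m_k$: estimate the stronger one from $[y_k]$ and the weaker one by zero.

We write $\mathsf H$ and $\mathsf I$ for entropy and mutual information conditioned on $\Theta$ and divided by $n\log P$. The symbol $\lesssim$ hides terms that vanish as $n\to\infty$, $P\to\infty$ and $\eta\to0$, in that order. For codes achieving $(d_1,d_2)$, and for $\ell\ne k$ and $h\ge0$,
$$\mathsf H(w_k\mid[y_k])\lesssim0,\qquad \mathsf H(w_k\mid[X_{kk}])\lesssim0,\tag{4}$$
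$$\mathsf I(w_k;[y_\ell],w_\ell)\lesssim0,\tag{5}$$
$$\mathsf H([y_k]_h\mid x_k,w_k)\gtrsim\mathsf H([X_{k\ell}]_h).\tag{6}$$

The first part of (4) is Fano's inequality. Rounding the output loses only $O(n)$ bits, because $\mathrm h(y_k|[y_k])\le0$ and $\mathrm h(y_k|[y_k],x_1,x_2,\Theta)\ge\mathrm h(z_k)-O(n)$. For the second part, $([X_{kk}],x_\ell)$ determines $y_k$ to level 0, and $x_\ell$ is independent of $(w_k,x_k)$ given $\Theta$. Bound (5) combines secrecy with Fano's inequality. Bound (6) follows from (3) and independence.

## III. Main results

### A. Results for fixed or fading phases

Define
$$d_0(\alpha)=\begin{cases}\min\{4\alpha-2,\ 2-4\alpha/3\},&2/3\le\alpha\le1,\\ \min\{2\alpha/3,\ 4-2\alpha\},&1\le\alpha\le2.\end{cases}$$
This is the curve found for known real channels in [9] and, for $\alpha\neq1$, for the deterministic channel in [1].

**Theorem 1.** *For the symmetric channel in either phase model, $d_{\rm blind}<d_{\rm aware}$ if and only if $2/3<\alpha<2$. On this interval $d_{\rm aware}\ge d_0(\alpha)$. In contrast, $d_{\rm blind}=0$ at $\alpha=1$, and*
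$$d_{\rm blind}\le\min\Big\{4\alpha-2-\frac{(3\alpha-2)^2}{2\alpha-1},\ \ 2-\frac{4\alpha}3-\frac{2\alpha(1-\alpha)}{3(1+2\alpha)}\Big\}\quad\text{for }\tfrac23<\alpha<1,\tag{7}$$
$$d_{\rm blind}\le\min\Big\{\frac{2\alpha}3-\frac{2\alpha(\alpha-1)}{3(5-2\alpha)},\ \ 2-\alpha\Big\}\quad\text{for }1<\alpha<2.\tag{8}$$

*Proof.* Appendix B gives aware codes that achieve $d_0(\alpha)$. The other claims are proved in Remark 1. ∎

Under strong interference, blind transmitters can do no better than take turns sending a message.

**Theorem 2.** *In either phase model, if $\gamma_1+\gamma_2\le0$, then*
$$\mathcal D\subseteq\operatorname{conv}\{(0,0),(\tau_1,0),(0,\tau_2)\}.$$
*Equality holds if $\gamma_1+\gamma_2\le-\max\{\tau_1,\tau_2\}$.*

*Proof.* Under the second condition, decodable jamming achieves both corners, and time sharing achieves the triangle. The converse is in Remark 2. ∎

We call the channel *one-sided* if one cross link is at the noise level.

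**Theorem 3.** *In either phase model, let $\alpha_{12}=0$. If $\tau_1>0$, then $\mathcal D$ consists of the nonnegative pairs with $d_1\le\tau_1$, $d_2\le\alpha_{22}$ and*
$$d_1+d_2\le\gamma_1+\alpha_{22}\quad\text{if }\gamma_1\ge0,\qquad\qquad \frac{m_2}{\tau_1}d_1+d_2\le\alpha_{22}\quad\text{if }\gamma_1<0.$$
*If $\tau_1=0$, then $\mathcal D=\{0\}\times[0,\alpha_{22}]$.*

*Proof.* GWC-TIN achieves $(\gamma_1^+,\alpha_{22})$. The corner $(\tau_1,\alpha_{22}-m_2)$ is achieved as in [11]. User 1's Gaussian codeword reaches receiver 2 at level $m_2$. Transmitter 2 covers it with Gaussian noise at that level and sends its own codeword above the noise. The converse is in Remark 2. ∎

After relabeling the users, this is the region of [11, Theorem 1].

### B. Results for fading phases

With fading phases, condition (1) can be relaxed.

**Theorem 4.** *For fading phases, if*
$$\gamma_1+\gamma_2\ge\tfrac34\max\{m_1,m_2\},\tag{9}$$
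*then $d_{\rm blind}=\gamma_1^++\gamma_2^+$, and GWC-TIN achieves this value.*

*Proof.* Achievability is in Section II-B, and the converse is in Section V. ∎

**Corollary 1 (Symmetric channel).** *For fading phases, $d_{\rm blind}=2(1-\alpha)$ for $0\le\alpha\le8/11$. In either phase model, $d_{\rm blind}=(2-\alpha)^+$ for $\alpha\ge4/3$, and $d_{\rm aware}=2\,d_{\rm blind}$ for $3/2\le\alpha\le2$.*

The last claim uses Theorem 1 and Lemma 1(a) below.

**Example 1.** Let $\alpha=0.7$ with fading phases. Aware transmitters achieve a secure sum GDoF of $0.8$ by jamming. Blind transmitters achieve exactly $0.6$, and jamming adds nothing. At $\alpha=3/2$, in either phase model, $d_{\rm aware}=1$ and $d_{\rm blind}=1/2$.

## IV. Converse for fixed or fading phases

**Lemma 1.** *In either phase model, every $(d_1,d_2)\in\mathcal D$ satisfies the following bounds, and those obtained by exchanging the users.*

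*(a) $d_2\le\tau_2$. This also holds for aware codes.*

*(b) If $\gamma_1\le0<\tau_1$, then $d_2+\dfrac{\min\{\tau_2,m_2\}}{\tau_1}\,d_1\le\tau_2$.*

*(c) For the symmetric channel with $1<\alpha<2$, $\ \dfrac{d_1}{2-\alpha}+2d_2\le\alpha$.*

*(d) For the symmetric channel with $2/3<\alpha<1$, put $\gamma=1-\alpha$ and $d=d_1+d_2$. Then*
$$d\le2\gamma+\frac{3\alpha-2}{\alpha}(2-d),\qquad 3d\le2\alpha+4\gamma+\frac\gamma\alpha(2-d).$$

We first derive the theorems from this lemma.

**Remark 1 (Converse proof of Theorem 1).** Solving (d) for $d$ gives (7). Adding (c) to its mirror image gives the first term of (8), and (b) gives the second. Both (7) and (8) are strictly below $d_0(\alpha)$.

At $\alpha=1$, a blind code gives $(w_k,y_1,D_{11},D_{12})$ and $(w_k,y_2,D_{21},D_{22})$ the same law. Both receivers then learn equally much about $w_k$, so $d_{\rm blind}=0$. For $\alpha\le2/3$, condition (1) holds. For $\alpha\ge2$, part (a) gives $d_{\rm aware}=0$.

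**Remark 2 (Converse proofs of Theorems 2 and 3).** Suppose that $\gamma_1+\gamma_2\le0$. By symmetry we may assume $\gamma_1\le0$. We have $\gamma_2+m_1\le\alpha_{22}$ and $\gamma_2+m_1\le-\gamma_1+\alpha_{11}=\alpha_{21}$. Thus $\tau_2\le m_2$, and (a) and (b) give the triangle.

If $\alpha_{12}=0$, then $\tau_2=\gamma_2=\alpha_{22}\ge m_2$ and $m_1=0$. Part (a) gives the individual bounds. The remaining bound follows from (b) when $\gamma_1<0$, and from (1) when $\gamma_1\ge0$.

### A. Hidden signals occupy the lower levels

Define
$$F_k(b)=\mathsf H\big([y_k]\mid[y_k]_b,w_k\big).$$
This measures how much of the lowest $b$ levels at receiver $k$ is occupied by something other than its message.

**Lemma 2.** *For blind codes in either phase model, any $k,\ell\in\{1,2\}$, $0\le s<m$ and $0\le b\le m$,*
$$F_k(b)\gtrsim\frac b{m-s}\,\mathsf H\big([X_{k\ell}]_s\mid[X_{k\ell}]_m,[y_k],w_k\big).$$

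*Proof.* Write $X=X_{k\ell}$, $y=y_k$ and $w=w_k$. Fix an integer $M$, put $\delta=m/M$, and for $0\le i,r<M$ define
$$a_i=\mathsf H\big([y]_{i\delta}\mid[y]_{(i+1)\delta},w\big),\qquad e_r=\mathsf H\big([X]_{r\delta}\mid[X]_{(r+1)\delta},[y],w\big).$$
We claim that
$$e_r\lesssim a_i\qquad\text{whenever }i\le r.\tag{10}$$

Choose $\varphi$ with $|e^{j\varphi}-1|=P^{(i-r)\delta/2}$. Form $\Theta'$ by adding $\varphi$ to $\theta_{k\ell}(t)$ for every $t$. With the same inputs and noise, the output under $\Theta'$ is
$$y'=y+(e^{j\varphi}-1)D_{k\ell}X.$$
Hence $([y],[y']_{i\delta})$ determines $X$ to level $r\delta$. Also, $([y],[X]_{(r+1)\delta})$ determines $y'$ to level $(i+1)\delta$. Applying (3) twice,
$$e_r\lesssim\mathsf H\big([y']_{i\delta}\mid[X]_{(r+1)\delta},[y],w\big)\lesssim\mathsf H\big([y']_{i\delta}\mid[y']_{(i+1)\delta},w\big).$$
Conditioning on $\Theta$ is the same as conditioning on $\Theta'$. Since the code is blind, $(w,y',\Theta')$ has the same law as $(w,y,\Theta)$. The last term therefore equals $a_i$, which proves (10).

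Put $J=\lfloor s/\delta\rfloor$ and $B=\lfloor b/\delta\rfloor$. Let $\bar e$ be the average of $e_J,\dots,e_{M-1}$, and let $E_i=\max_{r\ge i}e_r$. Then $E_i\ge\bar e$ for $i<J$, and $E_i\ge e_i$ for $i\ge J$. So $E_0,\dots,E_{M-1}$ has average at least $\bar e$. This sequence is nonincreasing, so its first $B$ terms sum to at least $B\bar e$. The chain rule, (3) and (10) now give
$$F_k(b)\gtrsim\sum_{i<B}a_i\gtrsim B\bar e\gtrsim\frac B{M-J}\,\mathsf H\big([X]_s\mid[X]_m,[y],w\big).$$
The last entropy is bounded, by (3). Letting $M\to\infty$ after the other limits proves the lemma. ∎

### B. Proof of Lemma 1(a) and (b)

Let $G=[X_{22}]_{\tau_2}$. Since $[y_1]$ determines $X_{12}$ to level $m_1$, it determines $X_{22}$ to level $m_1+\gamma_2\le\tau_2$. By (3) and (5), $\mathsf I(w_2;G)\lesssim0$.

The pair $(G,x_1)$ determines $y_2$ to level $\tau_2$, and $x_1$ is independent of $(w_2,G)$ given $\Theta$. Hence $\mathsf I(w_2;[y_2]_{\tau_2})\lesssim0$, and (4) gives
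$$d_2\lesssim\mathsf I\big(w_2;[y_2]\mid[y_2]_{\tau_2}\big)\lesssim\tau_2-F_2(\tau_2).\tag{11}$$
This proves (a), without using blindness.

Now let $\gamma_1\le0<\tau_1$ and $s=-\gamma_1$, so that $m_2-s=\tau_1$. The vector $[X_{21}]_s$ is a rescaling of $[X_{11}]$, and $[y_2]$ determines $X_{21}$ to level $m_2$. By (4) and (5),
$$d_1\lesssim\mathsf H(w_1\mid[y_2],w_2)\lesssim\mathsf H\big([X_{21}]_s\mid[X_{21}]_{m_2},[y_2],w_2\big).$$
Lemma 2 then yields
$$F_2(b)\gtrsim b\,d_1/\tau_1,\qquad0\le b\le m_2.\tag{12}$$
Take $b=\min\{\tau_2,m_2\}$. By (3), $F_2(\tau_2)\gtrsim F_2(b)$, so (11) and (12) prove (b).

### C. Proof of Lemma 1(c) and (d)

We start with a bound of the type used in [1], [6] and [18]. In the symmetric channel, $([y_1],[X_{11}])$ determines $X_{22}$ to level $1-\alpha$. By (3)–(5),
$$d_2\lesssim\mathsf H(w_2\mid[y_1],w_1)\lesssim\mathsf H([X_{11}]\mid w_1)+(1-\alpha)^+.$$
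Since $\mathsf I(w_1;[X_{11}])\gtrsim d_1$ by (4), we obtain
$$\mathsf H([X_{11}])\gtrsim d_1+d_2-(1-\alpha)^+.\tag{13}$$

Let $1<\alpha<2$. Using (6), (12) with $b=\alpha-1$, and (13),
$$\begin{aligned}d_2&\lesssim\alpha-\mathsf H([y_2]_{\alpha-1}\mid w_2)-F_2(\alpha-1)\\&\lesssim\alpha-(d_1+d_2)-\frac{\alpha-1}{2-\alpha}\,d_1.\end{aligned}$$
This is (c).

Now let $2/3<\alpha<1$ and $F=F_1(\alpha)+F_2(\alpha)$. From $d_k\lesssim1-\mathsf H([y_k]\mid w_k)$ we get
$$F\lesssim2-d.\tag{14}$$
As in [1], adding the bounds $d_k\lesssim\mathsf I(w_k;[y_k])-\mathsf I(w_k;[y_\ell])$, $\ell\ne k$, gives
$$d_1+d_2\lesssim\Delta_1+\Delta_2,\qquad\Delta_k=\mathsf H([y_\ell]\mid w_k)-\mathsf H([y_k]\mid w_k).\tag{15}$$
Bound (15) holds for all channel strengths.

Let $U=[X_{11}]_{2\gamma}$. The pair $(U,[X_{12}])$ determines $y_2$ to level $\gamma$. Together with (6), this gives
$$\mathsf H([y_2]\mid w_1)\lesssim\gamma+\mathsf H([X_{12}])+\mathsf H(U\mid w_1),$$
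$$\mathsf H([y_1]\mid w_1)\gtrsim\mathsf H([X_{12}])+\mathsf I(U;[y_1]\mid w_1).$$
Recall that $[y_1]$ determines $X_{11}$ to level $\alpha$. Subtracting, and applying Lemma 2 to $X_{11}$ with $s=2\gamma$ and $m=b=\alpha$, we get
$$\Delta_1\lesssim\gamma+\mathsf H(U\mid[y_1],w_1)\lesssim\gamma+\frac{3\alpha-2}\alpha F_1(\alpha).$$
The corresponding bound on $\Delta_2$, with (14) and (15), proves the first inequality of (d).

For the second, let $G=[X_{22}]_\alpha$, which is a rescaling of $[X_{12}]_{\alpha-\gamma}$. It determines $y_2$ to level $\alpha$. By (6),
$$d_2\lesssim\mathsf I(w_2;G)+\alpha-\mathsf H([X_{21}]).$$
By (3) and (13), $\mathsf H([X_{21}])\gtrsim d-2\gamma$. Also $\mathsf H([X_{12}]_\alpha)\lesssim0$. So (5) and Lemma 2, applied to $X_{12}$ with $s=\alpha-\gamma$ and $m=b=\alpha$, give
$$\mathsf I(w_2;G)\lesssim\mathsf H(G\mid[y_1],w_1)\lesssim\frac\gamma\alpha F_1(\alpha).$$
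Thus $d+d_2\lesssim\alpha+2\gamma+(\gamma/\alpha)F_1(\alpha)$. Adding the mirror image and using (14) completes the proof. ∎

## V. Converse for fading phases

We prove Theorem 4 by bounding the two terms of (15). Put
$$N=P^{m_1/2},\qquad G=[X_{11}]_{m_1},\qquad X=X_{11}-G,\qquad Y=X_{12},$$
$$D=D_{12}^{-1}D_{11},\qquad C=P^{-(\gamma_1+\gamma_2)/2}D_{22}^{-1}D_{21}.$$
Apart from the noise and from terms that are functions of $(G,\Theta)$, the outputs $y_1$ and $y_2$ equal $D_{12}(Y+DX)$ and $P^{\gamma_2/2}D_{22}(Y+CX)$. Moreover, $[y_1]$ determines $X_{11}$ to level $m_1$. By (3),
$$\mathsf H([y_1]\mid w_1)\gtrsim\mathsf H(G\mid w_1)+\mathsf H([Y+DX]\mid w_1,G),$$
$$\mathsf H([y_2]\mid w_1)\lesssim\mathsf H(G\mid w_1)+\mathsf H([Y+CX]\mid w_1,G)+\gamma_2^+.$$

Given $(w_1,G)$, the vectors $X$ and $Y$ are independent, and $|X_t|\le N$. By (9), the entries of $C$ have modulus at most $N^{-3/4}$. Lemma 3 below, applied for each value of $(w_1,G,C)$, gives
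$$\mathsf H([Y+CX]\mid w_1,G)\lesssim\mathsf H([Y+DX]\mid w_1,G).\tag{16}$$
Therefore $\Delta_1\lesssim\gamma_2^+$. Exchanging the users gives $\Delta_2\lesssim\gamma_1^+$, and Theorem 4 follows from (15). ∎

**Lemma 3.** *Let $X,Y\in\mathbb C^n$ be independent, with $\mathbb E\|Y\|^2<\infty$ and $|X_t|\le N$ for all $t$, where $N\ge1$. Let $D$ be independent of $(X,Y)$ and diagonal, with i.i.d. entries uniform on the unit circle. For every fixed diagonal $C$ whose entries have modulus at most $N^{-3/4}$,*
$$H([Y+CX])\le H([Y+DX]\mid D)+O(n\log\log4N),$$
*with an absolute implied constant.*

*Proof.* See Appendix A. ∎

**Remark 3.** Under (1), the entries of $CX$ are bounded. The left side of (16) is then $\lesssim\mathsf H([Y])$, and conditioning on $X$ shows that the right side is $\gtrsim\mathsf H([Y])$. This recovers the GDoF converse of [1] in both phase models, for aware codes as well.

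## VI. Conclusion and discussion

In the symmetric channel, transmitters that lack the phases lose secure sum GDoF exactly when $2/3<\alpha<2$. For $3/2\le\alpha<2$ they lose exactly half. With fading phases and $2/3<\alpha\le8/11$, they lose the whole gain from jamming.

We have not determined $d_{\rm blind}$ for $8/11<\alpha<4/3$ with fading phases, or for $2/3<\alpha<4/3$ with fixed phases, except at $\alpha=1$. There, Section II-B gives the lower bound $2|1-\alpha|$, and (7) and (8) give upper bounds. In particular, we do not claim that $8/11$ is the largest threshold for the optimality of GWC-TIN.

## Appendix A. Proof of Lemma 3

Rounding $X$ and $Y$ changes each entropy by $O(n)$. We may therefore assume that they have laws $\mu$ and $\nu$ on $\mathbb Z[j]^n$, with $|X_t|\le2N$. All sums are over the supports. The logarithms below are integrable because $H(X)$ and $H(Y)$ are finite.

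Let $\mathcal S$ be the set of powers of two in $[4,8N]$, so $|\mathcal S|\le\log4N$. The *profile* of a pair $(x,x')$ is the vector $\rho\in\mathcal S^n$ in which $\rho_t$ is the least element of $\mathcal S$ that is at least $|x_t-x_t'|$. For $\rho,s\in\mathcal S^n$, put
$$\mu_\rho(x)=\mu\{x':|x'_t-x_t|\le\rho_t\ \forall t\},\qquad\nu_s(y)=\nu\{y':|y'_t-y_t|\le2s_t\ \forall t\},$$
$$V(\rho,s)=\prod_ts_t^{3/2}\rho_t^{1/2}.$$

### A. A collision estimate

For $u\in\mathbb C$ and $s,r\in\mathcal S$, define
$$\Lambda_s(u)=s^{-2}\Big(1-\frac{|\operatorname{Re}u|}s\Big)^+\Big(1-\frac{|\operatorname{Im}u|}s\Big)^+,\qquad g_r=\sum_{s\in\mathcal S,\ s\le r}(s/r)^{1/2}\Lambda_s.$$
Let $K_\rho(u)=\prod_tg_{\rho_t}(u_t)$ and $f_\rho(y)=\sum_{y'}\nu(y')K_\rho(y-y')$. We claim that if $(x,x')$ has profile $\rho$, then
$$\sum_{y,y'}\frac{\nu(y)\nu(y')}{\sqrt{f_\rho(y)f_\rho(y')}}\,\Pr\{[y+Dx]=[y'+Dx']\}\le128^n.\tag{17}$$

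Put $k_t(u)=\mathbb E_\theta\,\Lambda_4\big(u+e^{j\theta}(x_t-x_t')\big)$, with $\theta$ uniform. We have $\Lambda_4(u)\ge1/32$ when $|\operatorname{Re}u|,|\operatorname{Im}u|\le1$. Since the phases are independent, the probability in (17) is at most $32^n\prod_tk_t(y_t-y'_t)$.

The Fourier transform of $\Lambda_s$ on $\mathbb R^2$ is
$$\hat\Lambda_s(\xi)=\prod_{i=1}^2\Big(\frac{\sin(s\xi_i/2)}{s\xi_i/2}\Big)^2.$$
It is nonnegative and integrable, and it is at least $1/2$ for $|\xi|\le1/s$. Also,
$$\hat k_t(\xi)=J_0(|x_t-x_t'|\,|\xi|)\,\hat\Lambda_4(\xi),$$
where the Bessel function satisfies $|J_0(a)|\le\min\{1,a^{-1/2}\}$.

We check that $|\hat k_t|\le4\hat g_{\rho_t}$. This is clear if $\rho_t=4$. Otherwise $|x_t-x'_t|>\rho_t/2$, and there are two cases.

- If $|\xi|>1/4$, then $|\hat k_t(\xi)|\le\sqrt2\,(4/\rho_t)^{1/2}\hat\Lambda_4(\xi)$.
- If $|\xi|\le1/4$, take the largest $s\in\mathcal S$ with $s\le\min\{\rho_t,1/|\xi|\}$. Either $s=\rho_t$ or $|\xi|>1/(2s)$. In both cases $|\hat k_t(\xi)|\le2(s/\rho_t)^{1/2}\le4(s/\rho_t)^{1/2}\hat\Lambda_s(\xi)$.

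By Fourier inversion, every finitely supported $a\ge0$ satisfies
$$\sum_{y,y'}a(y)a(y')\prod_tk_t(y_t-y'_t)\le4^n\sum_{y,y'}a(y)a(y')K_\rho(y-y').$$
Monotone convergence extends this to $a=\nu/\sqrt{f_\rho}$. For this choice, the sum on the right is at most
$$\sum_{y,y'}\nu(y)\nu(y')K_\rho(y-y')\cdot\frac12\Big(\frac1{f_\rho(y)}+\frac1{f_\rho(y')}\Big)=1.$$
This proves (17).

### B. Lower bound on $H([Y+DX]\mid D)$

Let $A=[Y+DX]$, with conditional law $p_D$. Given $(A,D)$, draw a conditionally independent copy $(X',Y')$ of $(X,Y)$. Let $\rho$ now be the random profile of $(X,X')$, and set
$$W=\frac1{\mu_\rho(X)\sqrt{f_\rho(Y)f_\rho(Y')}}.$$
Given $D$, a quadruple whose two outputs both equal $a$ has probability $\mu(x)\nu(y)\mu(x')\nu(y')/p_D(a)$. So (17) gives
$$\mathbb E[W\,p_D(A)]\le128^n\sum_{x,x'}\frac{\mu(x)\mu(x')}{\mu_{\rho(x,x')}(x)}\le(128|\mathcal S|)^n,$$
where the last step groups the points $x'$ by profile.

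Exchanging $(X,Y)$ with $(X',Y')$ preserves both the joint law and $\rho$. Hence $\mathbb E\log f_\rho(Y')=\mathbb E\log f_\rho(Y)$, and Jensen's inequality gives
$$H(A|D)\ge-\mathbb E\log\big(\mu_\rho(X)f_\rho(Y)\big)-n\log(128|\mathcal S|).$$
Expanding the product in $K_\rho$ shows that
$$f_\rho(Y)\le|\mathcal S|^n\max_{s\le\rho}\frac{\nu_s(Y)}{V(\rho,s)}.$$
Let $s$ be a maximizer, chosen as a function of $(\rho,Y)$. Then
$$H(A|D)\ge\mathbb E\log\frac{V(\rho,s)}{\mu_\rho(X)\nu_s(Y)}-O(n\log\log4N).\tag{18}$$

### C. Upper bound on $H([Y+CX])$

Let $B=[Y+CX]$, with law $\pi$. For $s\le\rho$, let $Q_{\rho,s}$ be the set of $u\in\mathbb Z[j]^n$ with
$$|u_t|\le2s_t+N^{-3/4}\rho_t+2\qquad\text{for all }t.$$
Since $X$ and $Y$ are independent, $\pi(B+Q_{\rho,s})\ge\mu_\rho(X)\nu_s(Y)$. Since $1\le\rho_t/s_t\le2N$, we have $N^{-3/4}\rho_t\le2s_t(\rho_t/s_t)^{1/4}$. Hence $|Q_{\rho,s}|\le2^{O(n)}V(\rho,s)$.

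For any fixed finite nonempty set $Q$,
$$\mathbb E\,\frac{\pi(B+Q)}{\pi(B)\,|Q|}\le1.$$
Summing over the possible pairs $(\rho,s)$, the same expectation with the random set $Q_{\rho,s}$ is at most $|\mathcal S|^{2n}$. Jensen's inequality now gives
$$H(B)\le\mathbb E\log\frac{V(\rho,s)}{\mu_\rho(X)\nu_s(Y)}+O(n\log\log4N).$$
Together with (18), this proves the lemma. ∎

## Appendix B. The aware scheme for Theorem 1

We adapt the signal layout of [8], [9] to complex channels with exact magnitudes. For $2/3<\alpha<2$, put
$$m=\min\{1,\alpha\},\quad g=|1-\alpha|,\quad p=(1-\alpha)^+,\quad\lambda=\min\{3\alpha-2,\ \alpha/3,\ 2-\alpha\}.$$
Then $2(p+\lambda)=d_0(\alpha)$, and
$$p+\lambda\le m-g,\qquad p+3\lambda\le m+g.\tag{19}$$

Let the data $v_k$ and the jamming signal $u_k$ be uniform on $\{1,\dots,\lceil P^{\lambda/2}\rceil\}^2$. Let the private data $q_k$ be uniform on $\{1,\dots,\lceil P^{p/2}\rceil\}^2$, omitted if $\alpha\ge1$. All are independent. For $\ell\ne k$, transmitter $k$ sends
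$$12x_k=P^{(m-\lambda-\alpha)/2}e^{-j\theta_{\ell k}}\,c_k^{\mathsf T}v_k+P^{(m-\lambda-1)/2}e^{-j\theta_{kk}}\,c_\ell^{\mathsf T}u_k+P^{-1/2}c_3^{\mathsf T}q_k.$$
The vectors $c_1,c_2,c_3\in\mathbb C^2$ have entries in the unit disc and will be chosen as functions of the current phases. The power constraint holds.

Receiver 1 sees a linear function $L(\Xi)$ of $\Xi=(v_1,\,u_2,\,u_1+v_2,\,q_1)$, plus noise and a bounded term in $q_2$. Its leakage about $(v_2,q_2)$, given $(v_1,q_1)$, is therefore at most $I(v_2;u_1+v_2)+O(1)=O(1)$.

It remains to show that $\Xi$ can nearly be recovered. The first three streams of $\Xi$ occupy intervals of levels of length $\lambda$, with tops $m-g$, $m$ and $m+g$ in some order. The last occupies $[0,p]$. Let $\psi(h)$ be the sum of the lengths of these intervals below level $h$. We claim that $\psi(h)\le h$ for $h\ge0$.

If $\lambda\le g$, the intervals do not overlap, by (19), and the claim follows. If $\lambda>g$, the three upper intervals cover $[m-g-\lambda,\,m+g]$, which lies above $[0,p]$. On this range $\psi(h)-h$ is nondecreasing, and it is nonpositive at $m+g$ by (19). This proves the claim.

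A nonzero difference $\zeta$ of two values of $\Xi$ has at most eight integer coordinates. Multiply each by $P^{h_0/2}$, where $h_0$ is the bottom of its interval, and let $a(\zeta)\ge1$ be the largest modulus obtained. The number of differences with $a(\zeta)\le P^{h/2}$ is $O(P^{\psi(h)})=O(P^h)$.

Put $\omega=\theta_{11}+\theta_{22}-\theta_{12}-\theta_{21}$. In $L(\zeta)$, each entry of $c_1,c_2,c_3$ multiplies either one scaled coordinate, or two real scaled coordinates combined with relative phase $\omega$. Some entry therefore has a coefficient of modulus at least $a(\zeta)|\sin\omega|/12$. If the six entries are drawn independently and uniformly from the disc, then
$$\Pr\{|L(\zeta)|\le2\}=O\big(a(\zeta)^{-2}\sin^{-2}\omega\big).$$
Summing over dyadic ranges of $a(\zeta)$, the expected number of such differences is $O(\log P/\sin^2\omega)$. The same holds at receiver 2, so we can fix entries for which both counts are of this order. For these entries, (3) gives
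$$H(\Xi\mid y_1,\Theta=\theta)\le\log\log P+\log(1/\sin^2\omega)+O(1),$$
and likewise at receiver 2.

For fading phases, the middle term has finite mean. For fixed phases, it is bounded outside a set of probability $\eta$. Applying (2) with the auxiliary variables $(v_k,q_k)$, each user achieves $p+\lambda$. ∎

## References

[1] J. Chen, "On the optimality of secure communication without using cooperative jamming," arXiv:1706.06220, 2017.

[2] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[3] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[4] R. Liu, I. Marić, P. Spasojević, and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

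[6] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[7] J. Xie and S. Ulukus, "Secure degrees of freedom of K-user Gaussian interference channels: A unified view," arXiv:1305.7214.

[8] C. Geng, R. Tandon, and S. A. Jafar, "On the symmetric 2-user deterministic interference channel with confidential messages," in *Proc. IEEE GLOBECOM*, 2015.

[9] J. Chen, "Secure communication over interference channel: To jam or not to jam?" arXiv:1810.13256.

[10] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541.

[11] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" arXiv:2011.12947.

[12] Y.-C. Chan, C. Geng, and S. A. Jafar, "Robust optimality of TIN under secrecy constraints," University of California eScholarship, item 4242x608.

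[13] P. Mukherjee, J. Xie, and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks with no eavesdropper CSIT," arXiv:1506.06114.

[14] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," in *Proc. Information Theory and Applications Workshop*, 2007.

[15] K. J. Falconer, "On the Hausdorff dimensions of distance sets," *Mathematika*, vol. 32, 1985.

[16] P. Mattila, "Spherical averages of Fourier transforms of measures with finite energy; dimension of intersections and distance sets," *Mathematika*, vol. 34, 1987.

[17] X. Tang, R. Liu, P. Spasojević, and H. V. Poor, "Interference assisted secret communication," arXiv:0908.2397.

[18] P. Mohapatra and C. R. Murthy, "On the capacity of the 2-user interference channel with transmitter cooperation and secrecy constraints," arXiv:1402.5359.
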